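\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{The Limit of Global Line Search: Convergence in the Plane,\\ a Polynomial Trap in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super Gradient Descent minimizes a Lipschitz function of one variable globally, and it was proposed as a line search for problems in several variables. This article determines how far that extension can go on the most favorable non-convex objectives: coercive polynomials whose critical points are one global minimizer and otherwise strict saddles. In the plane, steepest descent with exact global line search reaches the minimizer from almost every starting point. In every dimension $d\ge3$ it can fail. We construct such a polynomial and a ball of starting points from which the iterates circle forever among six strict saddles, while gradient descent with a small constant step converges to the global minimizer. We also give an explicit polynomial of degree six in three variables on which the iterates have six limit points for an open set of starting points. Thus the convergence theorem for descent methods on analytic functions does not extend to exact global line search, even for almost every initialization.
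\end{abstract}

\section{Introduction}

Many optimization methods used in engineering, statistics and signal processing reduce a problem in several variables to a sequence of problems in one variable. They pick a direction, minimize along it, and repeat. The one-dimensional problem is usually solved only locally, so it is natural to expect that a global solver would strengthen the whole method.

In machine learning this expectation is especially attractive, since a loss restricted to a line can have several wells. Achour \cite{achour} introduced Super Gradient Descent (SuGD), which finds the deepest well on an interval to any prescribed accuracy, and pointed to line search as the way in which this guarantee reaches higher dimensions. One cannot expect the resulting method to minimize every function. A minimal requirement is that it should succeed on the landscapes without spurious local minima, where ordinary gradient descent already succeeds.

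The main contribution of this work is an example showing that this requirement fails from dimension three on, even for polynomials and even for a perfect one-dimensional solver. At every iteration the search line meets a nearby well and a slightly deeper distant one. The global search moves to the distant well, and repeating this choice locks the iterates onto a hexagon of saddle points. We also prove that this cannot happen with positive probability in the plane, so dimension three is the exact threshold.

\section{State of the Art}

We review the methods closest to our question. A function is \emph{coercive} if it tends to $+\infty$ at infinity. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

\subsection{Super Gradient Descent (SuGD)}
To minimize $\varphi$ on $[0,T]$, SuGD \cite{achour} keeps two points $y<z$, initially $0$ and $T$. It moves the one with the larger value inward by
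\[
\alpha D,\qquad D=z-y+|\varphi(z)-\varphi(y)|,
\]
and returns $y$ once $D\le\eta$. Here $\alpha$ is the step and $\eta$ is the tolerance.

\textbf{Pros}: It approximates the global minimum value of any Lipschitz function.

\textbf{Cons}: Its analysis does not cover repeated use as a line search.

\subsection{Gradient Descent with Controlled Steps}
The update rule is
\[
x_{n+1}=x_n-t_n\nabla f(x_n).
\]
Absil, Mahony and Andrews \cite{ama}, building on the \L ojasiewicz inequality, proved that bounded iterates converge to a single point if $f$ is analytic and, for some $\sigma>0$,
\begin{equation}\label{eq:ama}
f(x_n)-f(x_{n+1})\ge\sigma\|\nabla f(x_n)\|\,\|x_{n+1}-x_n\|.
\end{equation}
Convergence to a strict saddle occurs only from a null set of starting points when the step is small and constant \cite{lee}. Mu\c{s}at and Boumal \cite{mb} proved the same for a stabilized Armijo search with a generic initial step.

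\textbf{Pros}: These results give both convergence and saddle avoidance.

\textbf{Cons}: A global line search need not satisfy their hypotheses.

\subsection{Steepest Descent with Exact Line Search}
This classical method chooses
\[
t_n\in\operatorname*{argmin}_t f(x_n-t\nabla f(x_n)).
\]
Gonzaga \cite{gonzaga} gave a continuously differentiable convex function on which the iterates do not converge. Bolte and Pauwels \cite[Section 5.3]{bp} gave planar convex examples of class $C^k$ for every finite $k\ge2$. These are the closest results to ours. Their objectives are not polynomials, and by convexity all their limit points are global minimizers.

\textbf{Pros}: The method has no parameter and makes the largest possible decrease along each line.

\textbf{Cons}: Its iterates can fail to converge. To our knowledge, it was not known whether this can happen for a polynomial from an open set of starting points.

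\subsection{Coordinate Descent and BFGS}
Powell \cite{powell} made coordinate descent cycle around six edges of a cube, and we borrow his hexagon. Dai \cite{dai} and Mascarenhas \cite{mas} made BFGS diverge, in Dai's case on a polynomial. From them we take the idea of designing a symmetric, geometrically decaying orbit and fitting the objective to it. Steepest descent poses a different difficulty. Its directions are dictated by a gradient that tends to zero, so they become arbitrarily sensitive to the current point, and the cycle has to attract in spite of this.

\section{Methodology}

In this section we define the method, state the two theorems, and prove them.

\subsection{Global Line Search Implementation}

Let $f:\R^d\to\R$ be smooth and coercive.

\begin{algorithm}[h]
\caption{Steepest descent with global line search}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $f$, starting point $x_0$
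\For{$n=0,1,2,\dots$}
\State Set $\varphi_n(t)=f(x_n-t\nabla f(x_n))$
\State Choose any $t_n\in\R$ with $\varphi_n(t_n)\le\min_{t\ge0}\varphi_n(t)+\|\nabla f(x_n)\|^8$
\State Set $x_{n+1}=x_n-t_n\nabla f(x_n)$
\EndFor
\end{algorithmic}
\end{algorithm}

A run is \emph{exact} if each $t_n$ minimizes $\varphi_n$ over $[0,\infty)$ or over $\R$; either convention is allowed. The tolerance in Algorithm \ref{alg} lets SuGD perform each search in finitely many steps, on any interval $[0,T]$ containing a minimizer of $\varphi_n$ over $[0,\infty)$. This follows from the approximate form of the guarantee in \cite{achour}, which we prove for completeness.

\begin{lemma}\label{lem:sugd}
If $\varphi$ is $k$-Lipschitz on $[0,T]$, $0<\alpha<1/(1+k)$ and $\eta>0$, then SuGD stops and returns $y$ with $\varphi(y)\le\min\varphi+\alpha k(1+k)T+(1+k)\eta$.
\end{lemma}

\begin{proof}
Each move has length between $\alpha(z-y)$ and $\alpha(1+k)(z-y)<z-y$. So the intervals are nested and shrink geometrically, and the method stops. The visited points then have gaps of at most $\max\{\alpha(1+k)T,\eta\}$. Since only the worse endpoint moves, $\min\{\varphi(y),\varphi(z)\}$ is the least value seen. At termination $\varphi(y)$ exceeds it by at most $\eta$.
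\end{proof}

\subsection{Theoretical Limits of the Convergence Guarantee}

Call a polynomial \emph{benign} if it is coercive, has a unique global minimizer, and all its other critical points are strict saddles. Write points of $\R^3$ as $(a,b,c)$, and identify $\R^3$ with $\R^3\times\{0\}\subset\R^d$. The hexagon has vertices
\[
\begin{aligned}
p_0&=(0,0,0),& p_1&=(0,1,0),& p_2&=(0,1,1),\\
p_3&=(-1,1,1),& p_4&=(-1,0,1),& p_5&=(-1,0,0),
\end{aligned}
\]
with indices taken modulo $6$. A run is \emph{trapped} if $\|x_n-p_n\|=O((2/3)^n)$. Define
\begin{align*}
N&=a(a+1)+b(b-1)+c(c-1),\qquad h=c-ab-bc+ac,\qquad M=N+h,\\
P&=a^2(a+1)^2+b^2(b-1)^2+c^2(c-1)^2,\\
L&=(a+b)(1-b-c)(1+a-c)(1+2a-2b+2c),
\end{align*}
and let $F_0$ be the polynomial of degree six given by
\begin{equation}\label{eq:sextic}
4F_0=6(P-ML)+12(M+2h)^2-14h^2-(27M+20h)P+39N^3+150Nh^2 .
\end{equation}

\begin{theorem}\label{thm:trap}
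\leavevmode
\begin{enumerate}
\item[(i)] The polynomial $F_0$ is coercive, and $p_0,\dots,p_5$ are nondegenerate strict saddles of it. There is a nonempty open set of starting points from which every run of Algorithm \ref{alg} on $F_0$ is trapped.
\item[(ii)] For every $d\ge3$ there are a benign polynomial $f$ on $\R^d$ and a ball $B$ such that every run of Algorithm \ref{alg} started in $B$ is trapped, with $f(x_n)\to0>\min f$. From every point of $B$, the gradient flow and gradient descent with any sufficiently small constant step converge to the global minimizer.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:plane}
Let $f$ be any coercive polynomial on $\R^2$. For almost every $x_0$, every exact run converges to a critical point that is not a strict saddle. If $f$ is benign, this limit is the global minimizer.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:trap}}

The proof has four parts. Part 1 gives sufficient conditions for the trap, Part 2 checks them for $F_0$, Part 3 removes spurious local minima, and Part 4 treats all $d\ge3$.

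Write $x=(a,b,c,w)$ with $w\in\R^{d-3}$, absent when $d=3$, and put $u=a-b$. The isometry
\[
S(a,b,c,w)=(b-1,\;c,\;-a,\;w)
\]
has order six and sends $p_{j+1}$ to $p_j$. Let $\ell_j$ be the line through $p_j$ and $p_{j+1}$. For smooth functions near $0\in\R^3$, write $\equiv$ if their Taylor expansions in the variables $(b,u,c)$ differ only in the following monomials: $b^3$, the cubic monomials of degree at least two in $(u,c)$, and the monomials of degree at least four.

A smooth coercive $F:\R^3\to\R$ is \emph{admissible} if, for every $j$,
\begin{enumerate}
\item[(A1)] $F>0$ on $\ell_j\setminus\{p_j,p_{j+1}\}$;
\item[(A2)] $F\circ S^{-j}\equiv 3b^2+3(u+2c)^2-2c^2-15b^2(u+c)$.
\end{enumerate}
By (A2), each $p_j$ is a nondegenerate critical point of index one and value $0$.

\medskip\noindent\textbf{Part 1: admissible functions trap an open set.}
Let $F$ be admissible and let
\begin{equation}\label{eq:f}
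f=F(a,b,c)+K(a,b,c)\|w\|^2+\Lambda\|w\|^4 .
\end{equation}
Here $\Lambda>0$, and $K$ is an $S$-invariant polynomial that is bounded below, vanishes at $0$, and has linear part $-3b-\frac32u$. Then $f$ is coercive. We show that every run on $f$ from some nonempty open set is trapped.

\smallskip\emph{Local expansions.}
Near $p_j$ we work with $g=f\circ S^{-j}$. Subscripts on $g$ denote partial derivatives in the Cartesian coordinates $(a,b,c)$. If $b\to0$ and $u,c,w=O(b^2)$, then (A2) gives
\begin{equation}\label{eq:grad}
\begin{aligned}
g&=3b^2+O(b^3),& g_a&=6(u+2c)-15b^2+O(b^3),\\
g_b&=6b+O(b^2),& g_c&=12(u+2c)-4c-15b^2+O(b^3),
\end{aligned}
\end{equation}
and $\nabla_wg=(-6b+O(b^2))w$. Suppose also that $g_a=-6b^2+O(b^3)$. Then $u+2c=\frac32b^2+O(b^3)$ and $g_c=3b^2-4c+O(b^3)$. Setting $\gamma(\tau)=\frac34-\frac32\tau$, we obtain for bounded $\tau$
\begin{equation}\label{eq:equiv}
g_c=6\tau b^2+O(b^3)\iff c=\gamma(\tau)b^2+O(b^3)\iff u=3\tau b^2+O(b^3).
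\end{equation}

\smallskip\emph{The trapping region.}
Where $b$, $g_b$ and $g_c$ are nonzero, define continuous functions $\tau,\omega,\theta$ by
\begin{equation}\label{eq:type}
\frac{g_c}{g_b}=\tau b,\qquad \frac{g_a}{g_b}=-a-\omega b^2,\qquad \omega=\gamma(\theta)\tau^2-\tau+1 .
\end{equation}
As we shall see, $\tau$ and $\theta$ predict the factors by which $b$ shrinks in the next two steps. For $0<\delta\le\frac1{20}$ and small $r>0$, let $\mathcal T_j$ be the open set of such points with
\[
-r<b<0,\quad |u|<2b^2,\quad |c|<b^2,\quad \|w\|<b^2,\quad |\tau-\tfrac12|<2\delta,\quad |\theta-\tfrac12|<\delta .
\]
The constants in the $O(\cdot)$ terms below do not depend on $\delta$, $r$, $j$ or the point. On $\mathcal T_j$, \eqref{eq:type} gives $g_a=-6b^2+O(b^3)$ and $g_c=6\tau b^2+O(b^3)$, so all three statements in \eqref{eq:equiv} hold.

To see that $\mathcal T_j$ is not empty, take $w=0$ and consider the equations
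\[
g_a+(a+\tfrac12b^2)g_b=0,\qquad g_c-\tfrac12b\,g_b=0,
\]
which express $\tau=\theta=\frac12$. Their linear parts in $(b,u,c)$ are $6u+12c$ and $12u+20c$. The implicit function theorem gives a solution $u,c=O(b^2)$ for all small $b$. By \eqref{eq:equiv} it has $u=\frac32b^2+O(b^3)$ and $c=O(b^3)$, so it lies in $\mathcal T_j$ for small $b<0$.

\smallskip\emph{The global search selects the next vertex.}
Let $x\in\mathcal T_j$. The search line is $x+sv$, where
\[
v=\nabla g/g_b=\bigl(-a-\omega b^2,\;1,\;\tau b,\;(-1+O(b))w\bigr).
\]
Since $g_b<0$, the descent half-line is $s\ge0$. Mark quantities at the next vertex with a tilde, so that $\tilde g=f\circ S^{-j-1}$ and $\tilde x=S(x+sv)$. Then
\begin{equation}\label{eq:next}
\tilde a=b+s-1,\qquad \tilde b=c+s\tau b,\qquad \tilde c=(s-1)a+s\omega b^2,
\end{equation}
and $\tilde w=(1-s+O(b))w$ for bounded $s$.

Put $\psi(s)=g(x+sv)$. As $b\to0$, $\psi$ converges in $C^2$ on compact sets to $s\mapsto g(0,s,0,0)$. By (A1) and (A2), this limit is positive except at $s=0$ and $s=1$, where its second derivatives are $12$ and $6$. Also, $f$ is coercive and $\|v\|\ge1$. Hence, for small $r$, the set $\{\psi\le4b^2\}$ lies in two fixed small intervals $I_0$ and $I_1$, centered at $0$ and $1$, on which $\psi''\ge1$. Since $\psi'(0)$ and $\psi'(1)$ are $O(b)$, the minimizers on these intervals are within $O(b)$ of their centers. The quadratic part of (A2) gives
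\[
\psi(s)=\begin{cases}
3(b+s)^2+3s^2+O(b^3)& \text{if } s=O(b),\\
3\tau^2b^2+3(\tilde a-\tau b)^2+O(b^3)& \text{if } s=1+O(b).
\end{cases}
\]
Therefore
\begin{equation}\label{eq:wells}
\min_{I_0}\psi=\tfrac32b^2+O(b^3),\qquad \min_{I_1}\psi=3\tau^2b^2+O(b^3).
\end{equation}
As $3\tau^2<1.08$, the global minimum of $\psi$ on $\R$ is attained in $I_1$. The tolerance in Algorithm \ref{alg} is $O(b^8)$. So the selected $s$ lies in $I_1$ and is within $O(b^4)$ of the minimizer. In particular $s=1+O(b)$, $\psi'(s)=O(b^4)$ and $\tilde w=O(b^3)$.

\smallskip\emph{The region is mapped into the next one.}
The linear part of $S$ sends $v$ to $(1,\tau b,a+\omega b^2,O(b^2))$. Thus $\psi'(s)=O(b^4)$ gives
\begin{equation}\label{eq:orth}
\tilde g_a+\tau b\,\tilde g_b+(a+\omega b^2)\,\tilde g_c=O(b^4)
\end{equation}
at $\tilde x$. Since $\tilde x=O(b)$, we have $\nabla\tilde g=O(b)$, and \eqref{eq:orth} gives $\tilde g_a=O(b^2)$. Now $\tilde g_a=6(\tilde u+2\tilde c)+O(b^2)$ by (A2), and $\tilde c=O(b^2)$ by \eqref{eq:next}. Hence $\tilde u=O(b^2)$. It follows that $\tilde a$ and $\tilde b$ both equal $\tau b+O(b^2)$, and so $s-1=(\tau-1)b+O(b^2)$. Substituting in \eqref{eq:next},
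\begin{align}
\tilde b&=\tau b+\bigl(\gamma(\tau)+\tau^2-\tau\bigr)b^2+O(b^3),\label{eq:b}\\
\tilde c&=(\tau-1+\omega)b^2+O(b^3)=\gamma(\theta)\tilde b^2+O(b^3).\label{eq:c}
\end{align}

The expansions \eqref{eq:grad} now apply at $\tilde x$. They give $\tilde g_b=6\tilde b+O(b^2)$ and $\tilde g_c=O(b^2)$, so \eqref{eq:orth} yields $\tilde g_a=-6\tilde b^2+O(b^3)$. By \eqref{eq:c} and \eqref{eq:equiv},
\begin{equation}\label{eq:tau}
\tilde u=3\theta\tilde b^2+O(b^3),\qquad \tilde\tau=\theta+O(b).
\end{equation}
It remains to find $\tilde\theta$. Divide \eqref{eq:orth} by $\tilde g_b$ and use \eqref{eq:type}:
\[
\tilde\omega\,\tilde b^2=-(\tilde a-\tau b)+\tau\theta b^2+O(b^3).
\]
By \eqref{eq:b} and \eqref{eq:tau}, $\tilde a-\tau b=(3\theta\tau^2+\gamma(\tau)+\tau^2-\tau)b^2+O(b^3)$. Hence
\[
\tilde\omega=-3\theta-\frac{\gamma(\tau)}{\tau^2}-1+\frac{1+\theta}{\tau}+O(b).
\]
On the other hand, $\tilde\omega=\gamma(\tilde\theta)\tilde\tau^2-\tilde\tau+1$ and $\gamma(\tilde\theta)=-\frac32(\tilde\theta-\frac12)$. We conclude that
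\begin{equation}\label{eq:theta}
\tilde\theta=\frac12+\frac{2E(\tau,\theta)}{3\theta^2}+O(b),\qquad
E(\tau,\theta)=2\theta+2+\frac{3}{4\tau^2}-\frac{5}{2\tau}-\frac{\theta}{\tau}.
\end{equation}
The coefficients in (A2) were chosen so that, at $(\frac12,\frac12)$,
\[
E=1+2+3-5-1=0,\qquad \partial_\tau E=-12+10+2=0,\qquad \partial_\theta E=2-2=0 .
\]
Thus $|\tilde\theta-\frac12|=O(\delta^2+r)$, while $|\tilde\tau-\frac12|\le\delta+O(r)$.

Fix $\delta$ small, and then $r$ small in terms of $\delta$. Then $|\tilde\theta-\frac12|<\delta$ and $|\tilde\tau-\frac12|<2\delta$. By \eqref{eq:b}--\eqref{eq:tau} and $\tilde w=O(b^3)$, the remaining inequalities defining $\mathcal T_{j+1}$ also hold, and $|\tilde b|\le\frac23|b|$. By induction, $x_0\in\mathcal T_0$ implies $S^nx_n\in\mathcal T_n$ and $\|x_n-p_n\|=O((2/3)^n)$.

\medskip\noindent\textbf{Part 2: $F_0$ is admissible.}
The map $S$ permutes $a(a+1)$, $b(b-1)$ and $c(c-1)$, and it fixes $h$. It permutes the four factors of $L$ with two changes of sign. So $F_0$ is $S$-invariant, and it suffices to check $j=0$.

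On $\ell_0=\{a=c=0\}$, put $\beta=b(b-1)$. There $N=M=\beta$, $h=0$, $P=\beta^2$ and $L=(2b-1)\beta$. This gives
\[
F_0(0,b,0)=3b^2(b-1)^2\bigl(1+(b-1)^2\bigr),
\]
which proves (A1).

In the variables $(b,u,c)$ we have $h=c-b^2-bu+uc$ and $M=u+b^2+bu+u^2+uc+c^2$. Up to terms of degree at least three, $L=(2b+u)(1+3u)$. Consequently
\begin{align*}
P&\equiv2b^2+2bu+u^2+c^2+6b^2u,& ML&\equiv2bu+u^2+3b^2u,\\
(M+2h)^2&\equiv(u+2c)^2-2b^2(u+2c),& h^2&\equiv c^2-2b^2c,\\
(27M+20h)P&\equiv54b^2u+40b^2c,& N^3&\equiv Nh^2\equiv0 .
\end{align*}
Substitution in \eqref{eq:sextic} gives $4F_0\equiv12b^2+12(u+2c)^2-8c^2-60b^2(u+c)$, which is (A2).

For coercivity, work on the unit sphere and let $\xi=-ab-bc+ac$. The quartic part of $P$ lies in $(0,1]$. The quartic part of $L$ is $-2(a+b)(b+c)(a-c)(a-b+c)$. The squares of these four linear factors sum to $3$, so by the arithmetic--geometric mean inequality this part has absolute value at most $9/8$. The degree-six part of $4F_0$ is therefore at least
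\[
-\tfrac{27}4(1+|\xi|)-(27+47|\xi|)+39+150\xi^2\;\ge\;5-54|\xi|+150\xi^2\;>\;0,
\]
because $54^2<4\cdot5\cdot150$. So $F_0$ is admissible, and Part 1 with $d=3$ proves (i).

\medskip\noindent\textbf{Part 3: an admissible polynomial with only one local minimum.}
Recall that a Morse function is a smooth function whose critical points are all nondegenerate. We use the cancellation of critical points of index zero \cite[Theorems 2.5, 4.8 and 8.1]{milnor} in the following form.

\begin{quote}
Let $W$ be a compact smooth manifold whose boundary is the disjoint union of closed manifolds $V$ and $V'$. Suppose that every component of $W$ meets $V$. Then there is a Morse function $W\to[0,1]$, equal to $0$ exactly on $V$ and to $1$ exactly on $V'$, with no critical point on the boundary and none of index zero.
\end{quote}

\emph{Connecting the negative set.}
Let $\mathcal L=\bigcup_j\ell_j$. The semialgebraic set $\Omega=\{F_0<0\}$ has finitely many components, and $\R^3\setminus\mathcal L$ is connected. Choose a polygonal path $\Gamma$ that avoids $\mathcal L$ and meets all these components. Choose a smooth $\chi\ge0$, compactly supported off $\mathcal L$, with $\chi>F_0$ on $\Gamma$. Put
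\[
Y(x)=e^{-\|x\|^2}\prod_{j=0}^5\operatorname{dist}(x,\ell_j)^2,\qquad G_1=F_0-\chi-\lambda Y,
\]
where $\lambda>0$ is a regular value of $(F_0-\chi)/Y$ on $\R^3\setminus\mathcal L$, given by Sard's theorem. The function $Y$ is bounded, vanishes on $\mathcal L$, and vanishes to order four at the vertices. So $G_1$ is admissible, and the vertices are its only critical points at level zero.

The connected set $\Omega\cup\Gamma$ lies in one component $U$ of $\{G_1<0\}$. Near a vertex, $\{G_1<0\}$ has two pieces by the Morse lemma. Both meet $\Omega$ along the negative eigendirection, so both lie in $U$. Hence $\{G_1\le0\}$ coincides with $\overline U$ near every point of $\overline U$. It follows that $\{G_1\le0\}\setminus\overline U$ is compact and disjoint from $\mathcal L$.

Add a nonnegative bump, supported off $\overline U\cup\mathcal L$, that makes the function positive on this compact set. Then interpolate with $\|x\|^2$ far from the origin. The result is an admissible $G_2$ that equals $\|x\|^2$ outside a compact set, agrees with $G_1$ near $\overline U$, and is positive off $\overline U$.

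\smallskip\emph{Removing the extra minima.}
Choose $\rho>0$ so that the vertices are the only critical points in $\{|G_2|\le2\rho\}$, and choose $R$ large. The compact manifold $W_-=\{G_2\le-\rho\}$ is a deformation retract of $U$ by the gradient flow, so it is connected. Every component of $W_+=\{G_2\ge\rho,\ \|x\|\le R\}$ meets $\{G_2=\rho\}$. Apply the cancellation theorem twice:
\begin{itemize}
\item to $W_+$, with $V=\{G_2=\rho\}$ and values rescaled to $[\rho,R^2]$;
\item to $W_-$ minus a small open ball in its interior, with $V$ the boundary of that ball and values rescaled to $[-2\rho,-\rho]$.
\end{itemize}
Fill the small ball with a convex quadratic, and keep $G_2$ everywhere else.

The pieces agree on the separating surfaces. On both sides of each surface they have positive derivative in a common transverse direction. Mollifying in thin collars preserves this, and so creates no critical point. We obtain a Morse function $G$ with exactly one local minimum. It has the same sign as $G_2$, and it equals $G_2$ near the vertices and near infinity. In particular it is admissible.

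\smallskip\emph{Passing to a polynomial.}
Let $Z=P+h^2$. The zeros of $P$ are the eight vertices of a cube, and $h=1$ at the two that are not on the hexagon. So $Z\ge0$ vanishes exactly at the $p_j$. Its quartic part is positive definite. Enlarge $R$ so that $G=\|x\|^2$, $Z\ge1$ and $x\cdot\nabla Z\ge0$ for $\|x\|\ge R$.

Approximate $G$ by a polynomial in $C^3$ on $\{\|x\|\le3R\}$, and correct it by Hermite interpolation at the vertices. This gives a polynomial $Q$ that is as close to $G$ in $C^2$ as we wish and has the same Taylor polynomials of degree three at the $p_j$. Set
\[
F=Q+Z^2\,\bigl(\|x\|/2R\bigr)^{2m}.
\]
Since $Z^2$ vanishes to order four at the vertices, $F$ satisfies (A2). Take $Q$ close to $G$, and then $m$ large.
\begin{itemize}
\item On $\|x\|\le R$, $F$ is $C^2$-close to $G$. So it is Morse there, with the same number of critical points of each index. It satisfies (A1) there, by the positive second derivatives along the lines near the vertices and by uniform closeness elsewhere.
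\item On $R\le\|x\|\le3R$, both $Q$ and $x\cdot\nabla Q$ are positive, and so are $F$ and $x\cdot\nabla F$.
\item On $\|x\|\ge3R$, the added term and its image under $x\cdot\nabla$ are at least $(\|x\|/2R)^{2m}$. For large $m$ this exceeds $|Q|+|x\cdot\nabla Q|+\|x\|$. So $F\ge\|x\|$ and $x\cdot\nabla F>0$.
\end{itemize}
Thus $F$ is an admissible Morse polynomial with exactly one local minimum. It is therefore benign.

\medskip\noindent\textbf{Part 4: all dimensions $d\ge3$.}
Use this $F$ in \eqref{eq:f}, with $K=CZ-\frac32L$. For large $C$, the polynomial $K$ is coercive and is positive at every critical point of $F$ other than the vertices. It meets the requirements of Part 1.

On the compact set $\{K\le0\}$, the only critical points of $F$ are the vertices. They are nondegenerate and $K$ vanishes at them, so $\|K\nabla K\|\le C'\|\nabla F\|$ on this set for some $C'>0$. Take $\Lambda=C'$. A critical point of $f$ with $w\ne0$ would satisfy
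\[
K=-2\Lambda\|w\|^2<0,\qquad \nabla F=\frac{K\nabla K}{2\Lambda}.
\]
This forces $\nabla F=0$ and hence $K=0$, a contradiction. So the critical points of $f$ are those of $F$, with $w=0$, and their Hessians are $\operatorname{diag}(\nabla^2F,\,2KI)$. It follows that $f$ is benign and its minimizer $x^*$ is nondegenerate. Also $f(x^*)<0$, because $p_0$ is a strict saddle with value $0$.

Since $f$ is coercive and has finitely many critical points, every gradient trajectory converges. By the center-stable manifold theorem, those that converge to strict saddles fill a null set (see \cite[Remark 8]{mb}). The basin of $x^*$ is therefore open and dense. Let $B$ be a closed ball in its intersection with $\mathcal T_0$. Every run from $B$ is trapped by Part 1.

Finally, take a small ball around $x^*$ on which $f$ is strongly convex. The flow carries $B$ into its interior in a bounded time, and so does gradient descent with any sufficiently small constant step. On that ball the gradient step is a contraction fixing $x^*$. This proves (ii). \qed

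\subsection{Proof of Theorem \ref{thm:plane}}

In an exact run with $\nabla f(x_n)\ne0$, the point $x_{n+1}$ is a local minimizer of $f$ on the search line. Moreover $f(x_{n+1})<f(x_n)$ and $\nabla f(x_{n+1})\perp\nabla f(x_n)$. In the plane, the search lines therefore alternate between two fixed orthogonal directions $e$ and $e^\perp$, determined by $x_0$.

By coercivity, $f$ is not constant on any line. So the points where $\nabla f$ is zero or parallel to a given direction form a proper algebraic subset. We may thus assume $\nabla f(x_0)\ne0$ and \emph{discard} any finite set of pairs $\{e,e^\perp\}$, losing only a null set of starting points.

A polynomial has finitely many critical values. For each such value $\nu$, let $q$ be the squarefree part of $f-\nu$. The set $\{q=0,\ \nabla q=0\}$ is finite. Let $\Sigma$ be the union of these sets. At a critical point $p\notin\Sigma$, exactly one irreducible factor of $f-f(p)$ vanishes, and its gradient is nonzero. Hence, near $p$,
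\begin{equation}\label{eq:normal}
f-f(p)=\pm y^m,\qquad m\ge2,
\end{equation}
with $y$ analytic, $y(p)=0$ and $\nabla y(p)\ne0$.

\medskip\noindent\textbf{Part 1: convergence.}
A run that reaches a critical point stays there, so consider one that never does. It is bounded, and its values decrease strictly to a limit $\nu$. Comparison with a small constant step shows that $\nabla f(x_n)\to0$. So every limit point $p$ is critical, with $f(p)=\nu$.

Suppose $p\notin\Sigma$, and take $x_n$ close to $p$. Since $f(x_n)>\nu$, \eqref{eq:normal} shows that $-\nabla f(x_n)$ is a positive multiple of $-y(x_n)\nabla y(x_n)$. The descent half-line then meets $\{y=0\}$. This gives $f(x_{n+1})\le\nu$, a contradiction.

All limit points thus lie in the finite set $\Sigma$. If there are several, then $x_n\to p$ and $x_{n+1}\to p'\ne p$ along a subsequence, and $p'-p$ is parallel to $e$ or $e^\perp$. We discard the finitely many directions joining two points of $\Sigma$. Every remaining run converges.

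\medskip\noindent\textbf{Part 2: the limit is not a strict saddle.}
Suppose that the limit $p$ is a strict saddle, with Hessian $H$. Then $p\in\Sigma$. Otherwise, by Part 1, the run reaches $p$ in finitely many steps, and \eqref{eq:normal} reads $f-f(p)=-y^2$. The point $p$ is then both a local maximizer and a local minimizer on the last search line. So $f$ is constant on that line, which is impossible.

Discard the finitely many directions on which the quadratic form of a nonzero Hessian at a point of $\Sigma$ vanishes. The point $p$ is a local minimizer, or a limit of local minimizers, along lines with one of the two search directions, say $e$. So $e^{\mathsf T}He\ge0$, and hence $e^{\mathsf T}He>0$. Thus $H$ is invertible and indefinite.

Near $p$, the set $\{e\cdot\nabla f=0\}$ is a smooth curve. Its tangent $z$ at $p$ satisfies $e^{\mathsf T}Hz=0$, and hence $z^{\mathsf T}Hz<0$. So $f\le f(p)$ on this curve near $p$. A run that never reaches $p$ has every second iterate on this curve with $f>f(p)$, which is impossible. Therefore $x_n=p$ for some $n$.

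Call a line \emph{invariant} if $\nabla f$ is parallel to it at each of its points. The polynomial $\det(\nabla f,\nabla^2f\,\nabla f)$ vanishes on every invariant line. It is not identically zero, since its quadratic part at $p$ is $z\mapsto\det H\cdot\det(z,Hz)$ and $H$ is not scalar. So there are finitely many invariant lines, and we discard their directions.

Let $A_n$ be the set of remaining starting points that admit a chain $x_0,\dots,x_n=p$ with
\[
\nabla f(x_i)\ne0,\qquad x_{i+1}-x_i\parallel\nabla f(x_i),\qquad \nabla f(x_{i+1})\perp\nabla f(x_i)\qquad(i<n).
\]
This set is semialgebraic. The direction of $\nabla f(x_0)$ determines the direction $e_i$ of each $\nabla f(x_i)$. Given $x_{i+1}$, the point $x_i$ is a zero of $e_i^\perp\cdot\nabla f$ on the line $x_{i+1}+\R e_i$. This line is not invariant, so there are finitely many choices for $x_i$.

Working backward from $p$, we see that the semialgebraic map sending $x_0\in A_n$ to the direction of $\nabla f(x_0)$ has finite fibers. So $A_n$ has dimension at most one. The union of these sets over $n$ and over the strict saddles $p\in\Sigma$ is null. \qed

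\section{Results and Discussion}

\subsection{Gradient Descent vs Global Line Search}

The table records whether convergence to the global minimizer is guaranteed on every benign polynomial from almost every starting point. For $d=1$, one exact step from a noncritical point reaches a local minimizer, which is the global one.

\begin{center}
\begin{tabular}{lccc}
\hline
Method & $d=1$ & $d=2$ & $d\ge3$\\
\hline
Gradient flow & yes & yes & yes\\
Exact global line search & yes & yes (Theorem \ref{thm:plane}) & no (Theorem \ref{thm:trap})\\
\hline
\end{tabular}
\end{center}

Equation \eqref{eq:wells} explains the failure. The current value is about $3b^2$. The nearby well offers about half of it, and the distant well about a quarter. The global search takes the distant one, making a step of length close to $1$ for a gain of order $b^2$. Since the gradient has order $|b|$, condition \eqref{eq:ama} fails for every $\sigma>0$.

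Exact runs are unchanged by translating and dilating the variables and by multiplying $f$ by a positive constant. For exact runs, the ball $B$ can therefore be any prescribed ball, and the gap $\lim f(x_n)-\min f$ can be any prescribed positive number. So for every initialization distribution with bounded support in $\R^d$, $d\ge3$, there is a benign polynomial on which global line search always fails and small-step gradient descent always succeeds.

\subsection{Comparison with the Existing Counterexamples}

Theorem \ref{thm:trap} goes beyond \cite{gonzaga,bp} in that the objective is a polynomial, the limit points are isolated strict saddles, and the limiting value is not optimal. It does so on an open set of starting points. Unlike those examples, ours is not convex. The iterates do not converge to any one saddle, so the trap is not detected by the usual definition of saddle avoidance; compare \cite[Remark 4]{mb}.

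The result has three limitations. First, the trap is stable under perturbation of the starting point but not of the objective. This is unavoidable, since the limit points of an exact run are critical points with a common value, and a generic function has no two of these. Second, the line search must become more accurate as the gradient shrinks. By Lemma \ref{lem:sugd} this covers SuGD with suitably decreasing $\alpha$ and $\eta$, but we claim nothing for fixed parameters. Third, we do not claim that $F_0$ is benign, and Part 3 gives no bound on the degree of the benign example.

\section{Conclusion}

We asked how far a one-dimensional global minimizer such as SuGD carries its guarantee when it is used as the line search of steepest descent. On benign polynomials, exact global line search succeeds from almost every starting point up to dimension two. In every higher dimension it can be trapped on an open set from which ordinary gradient descent succeeds. Non-convergence already occurs at degree six in three variables. Since coercive quadratics cause no difficulty and coercive polynomials have even degree, degree four is the only smaller case left open.

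\end{document}
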